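# Source-Channel Coding for the Partially Coherent Multiple-Access Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless transmission of two correlated finite-alphabet sources over fading Gaussian multiple-access relay channels (MARCs) with side information, when the fading phases need not be uniform. We find a necessary and sufficient condition for the optimality of separation, assuming strong source-relay links and a sign-symmetric relay-destination coefficient. Both assumptions are void for the Gaussian multiple-access channel, with or without fading. Separation is optimal exactly when a single-user constraint is the bottleneck or $\mu\rho\le1$, where $\mu$ depends only on the channel and $\rho$ only on the sources and the destination's side information. We also find exact source-channel rates in a regime where separation fails. Suppose that the sources are dependent, the destination has no side information, the source-relay links are strong, and the sum constraint is the only bottleneck. Then, for all fading laws sufficiently close to phase or Rayleigh fading, a code built from Gaussian random polynomials attains the full-cooperation bound. The sources need not have a common part.

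## I. Introduction

In a multiple-access relay channel (MARC), two transmitters send to one destination while a third terminal listens and assists [3]. Here the transmitters observe correlated sources, which the destination must recover losslessly with the aid of side information. When the relay must recover them too, the network is called a multiple-access broadcast relay channel (MABRC) [1].

In [4] Cover, El Gamal and Salehi showed that separate source and channel coding can be suboptimal already on the multiple-access channel (MAC). Their correlation preserving mapping (CPM) turns dependence between the sources into dependence between the channel inputs. In [5] Dueck showed that the resulting single-letter conditions are not necessary. CPM schemes for the MARC were developed in [6].

Two groups of separation theorems are closest to this work. The first restricts the sources. In [7] Gündüz et al. proved that separation is optimal over discrete memoryless MACs if the sources are independent, or are conditionally independent given the receiver's side information. Lossy counterparts appear in [8].

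The second group restricts the channel. In [9] Abi Abdallah et al. proved a separation theorem for the Gaussian MAC with unknown phase shifts. In [1], [2] Murin, Dabora and Gündüz proved such theorems for phase fading and Rayleigh fading MARCs and MABRCs with strong source-relay links. Non-ergodic phases were treated in [10]. These results rely on complete phase uncertainty, which makes input correlation useless. Independent uniform phases are listed among the essential assumptions in [2, Remark 7].

A line-of-sight component, or coarse phase synchronization, violates this assumption. We ask when separation then remains optimal, and what the optimal rate is when it does not.

### Main Contributions

We give an achievable source-channel rate for fading Gaussian MARCs (Thm. 1). The transmitters evaluate Gaussian random polynomials with common coefficients at their own source sequences.

We then characterize the optimality of separation for an arbitrary fading law on the source links (Thm. 2). This requires strong source-relay links and a sign-symmetric relay-destination coefficient, or no relay at all. For example, suppose that the destination knows each source pair with probability $\eta$, the channel has nonzero coherence, and the sum constraint is the only bottleneck. Then separation is optimal *if and only if $\eta$ is at least the maximal correlation of the sources*. Thm. 3 is the analogue for MABRCs. It needs no condition on link strengths, but excludes a tie between the two sum constraints.

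Next, we find the exact source-channel rate for dependent sources without destination side information, when the coherence is weak and the remaining constraints are slack (Thms. 4 and 5). The rate equals that of fully cooperating transmitters. To our knowledge, no exact rate was previously known on an open set of fading laws and sources where separation generally fails. Thm. 6 gives conditions under which our bounds meet at high SNR. The finite-SNR rate of the non-fading Gaussian MAC remains open when separation fails.

Several ingredients have earlier origins. Bounding input correlation by maximal correlation goes back to [11] and was applied to MACs in [12], [13]. Superimposing analog and digital layers is also used in [13]. Codes made of products of source symbols were proposed by Sourlas [14], and nonlinear Gaussian random fields were studied as single-user encoders in [15], [16]. Here such fields are used to coordinate separate transmitters.

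Section II describes the model and Section III gives the bounds. Section IV treats separation, and Section V treats rates beyond separation.

## II. Notations and Model

Logarithms are natural. We write $\dagger$ for the conjugate transpose and $\mathbf e_i$ for the unit vectors of $\mathbb C^3$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable, the Euclidean norm of a vector, or the operator norm of a matrix. The index $T$ ranges over $1,2,12$, identified with the nonempty subsets of $\{1,2\}$, and $R_{12}=R_1+R_2$.

The tuples $(S_1,S_2,W,W_3)$ are i.i.d. over finite alphabets, and $S=(S_1,S_2)$. Transmitter $i$ observes $S_i^m$, the destination observes $W^m$, and the relay observes $W_3^m$. Put
$$\mathcal H_1=H(S_1|S_2,W),\quad \mathcal H_2=H(S_2|S_1,W),\quad \mathcal H_{12}=H(S|W).$$
Define $\mathcal H^r_T$ in the same way with $W_3$ in place of $W$.

The outputs at the destination and at the relay are
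$$Y_t=\mathbf H_t\mathbf X_t+Z_t,\qquad Y_{3,t}=H_{13,t}X_{1,t}+H_{23,t}X_{2,t}+Z_{3,t},$$
where $\mathbf H=(H_{11},H_{21},H_{31})$, $\mathbf X=(X_1,X_2,X_3)^{\mathsf T}$, and the noises are independent $\mathcal{CN}(0,1)$. The five coefficients have an arbitrary joint law with finite second moments. They are i.i.d. in time and independent of the sources and noises. Neither $H_{11}$ nor $H_{21}$ vanishes almost surely. Each receiver knows its incoming coefficients, while the transmitters know only the law. The relay is strictly causal. We impose block-average power constraints $\frac1n\sum_t\mathbb E|X_{i,t}|^2\le P_i$, with $P_i>0$.

A source-channel rate $\kappa$ is achievable if there are codes with $m\to\infty$ source samples, $n$ channel uses, $\limsup n/m\le\kappa$, and vanishing error probability. Let $\kappa^*$ be the infimum of these rates for the MARC. Let $\kappa_{\rm sep}$ be the infimum of the $\kappa$ for which the Slepian-Wolf region $\{R_T\ge\mathcal H_T\}$ [17] meets $\kappa$ times the capacity region. Separation is optimal if $\kappa^*=\kappa_{\rm sep}$. This is *informational* separation in the terminology of [18].

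For a $3\times3$ matrix $K\succeq0$, define the concave function $F$ and its gradient $G$ by
$$F(K)=\mathbb E\log(1+\mathbf HK\mathbf H^\dagger),\qquad G(K)=\mathbb E\,\frac{\mathbf H^\dagger\mathbf H}{1+\mathbf HK\mathbf H^\dagger}.$$
Also put
$$C_T=\mathbb E\log\Big(1+P_3|H_{31}|^2+\sum_{i\in T}P_i|H_{i1}|^2\Big),\qquad C^r_T(Q)=\mathbb E\log\Big(1+\sum_{i\in T}Q_i|H_{i3}|^2\Big),$$
and $C_T^r=C_T^r(P)$. Some results use the following assumptions.

- **(U)** The law of $\mathbf H$ is unchanged when $H_{31}$ is replaced by $-H_{31}$.
- **(R)** $C_1^r\ge C_1$, $C_2^r\ge C_2$ and $C^r_{12}>C_{12}$.

For phase fading, (R) is the hypothesis of [1, Thm. 2] with its last inequality made strict. The Gaussian MAC is the case $H_{31}=0$. There (U) holds, and all conditions on decoding at the relay may be dropped from our MARC results.

A *feature of length $k$* is a vector $\mathbf f=(f_1(S_1^k),f_2(S_2^k),0)^{\mathsf T}$ of complex zero-mean functions. We write
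$$\hat{\mathbf f}=\mathbb E[\mathbf f|W^k],\qquad \tilde{\mathbf f}=\mathbf f-\hat{\mathbf f},\qquad \Gamma=\mathbb E\,\tilde{\mathbf f}\tilde{\mathbf f}^\dagger .$$
In particular, $\Gamma_{ii}=\|f_i\|^2-\|\hat f_i\|^2$.

## III. Source-Channel Coding for Fading Gaussian MARCs

### A. Random Polynomial-Based Achievable Rate

A *power split* consists of $Q_1,Q_2,Q_3>0$ and vectors $\mathbf v_i\in\operatorname{span}(\mathbf e_i,\mathbf e_3)$, $i=1,2$. It defines the matrices
$$\Sigma_T=Q_3\mathbf e_3\mathbf e_3^\dagger+\sum_{i\in T}\big(Q_i\mathbf e_i\mathbf e_i^\dagger+\mathbf v_i\mathbf v_i^\dagger\big).$$
The *plain split* has $Q_i=P_i$ and $\mathbf v_1=\mathbf v_2=0$.

Fix a feature and a split. For a p.m.f. $\pi$ of a triple $(S,S',W)$, let
$$D(\pi)=\mathbb E_{\pi^{\otimes k}}\big[\tilde{\mathbf f}(S^k,W^k)\,\tilde{\mathbf f}(S'^k,W^k)^\dagger\big],\qquad d(\pi)=\max_{i,j\le2}\frac{|D_{ij}(\pi)|}{\sqrt{Q_iQ_j}}.$$
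Define
$$\Lambda=\max_\pi\big\{4\kappa\,d(\pi)-I_\pi(S;S'|W)\big\},\qquad \lambda=\mathbb E\big(|H_{13}|\,\|f_1\|+|H_{23}|\,\|f_2\|\big)^2,$$
where the maximum is over those $\pi$ under which both $(S,W)$ and $(S',W)$ have the source law.

**Theorem 1.** Let a feature and a split satisfy $(\Sigma_{12})_{ii}+\|f_i\|^2\le P_i$ for $i=1,2,3$. Then $\kappa$ is achievable for the MARC if
$$\mathcal H_{12}+\Lambda<\kappa F(\Sigma_{12}+\Gamma)\tag{1}$$
and one of the following holds.

- **(a)** $\mathcal H_i<\kappa F(\Sigma_i)$ for $i=1,2$, and $\mathcal H_T^r<\kappa C_T^r(Q)$ for all $T$.
- **(b)** Some $R_1,R_2$ satisfy $R_i<\kappa F(\Sigma_i)$ for $i=1,2$, and $\mathcal H_T<R_T<\kappa\big(C_T^r(Q)-\lambda\big)$ for all $T$.

Under (a), $\kappa$ is also achievable for the MABRC.

*Proof:* See Subsection III-D.

### B. Discussion

With $\mathbf f=0$, case (a) is the operational separation rate of [1, Thm. 1] for Gaussian inputs. For independent messages it gives the decode-and-forward region of [3],
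$$R_T\le\min\{F(\Sigma_T),C_T^r(Q)\}\quad\text{for all }T.\tag{2}$$

A nonzero feature correlates the inputs of the two transmitters. It also gives similar codewords to similar source sequences, and $\Lambda$ accounts for this effect.

To bound $\Lambda$, let $\pi_0=p(w)p(s|w)p(s'|w)$. Then $D(\pi_0)=0$, and Pinsker's inequality gives
$$\|\pi-\pi_0\|_1^2\le2I_\pi(S;S'|W).\tag{3}$$
Since $\|\pi^{\otimes k}-\pi_0^{\otimes k}\|_1\le k\|\pi-\pi_0\|_1$, we have $d(\pi)\le L\sqrt{2I_\pi(S;S'|W)}$, with $L$ as below. Maximizing over the value of the mutual information yields
$$\Lambda\le8\kappa^2L^2,\qquad L=k\max_{i\le2}\|\tilde f_i\|_\infty^2/Q_i.\tag{4}$$
Thus the penalty is of second order in the power of the feature, whereas the gain can be of first order.

### C. Necessary Conditions

Let $C_W$ be the supremum of $F(K)$ over the matrices $K\succeq0$ that have $K_{33}\le P_3$ and whose upper-left $2\times2$ block equals that of $\Gamma$ for some feature, of any length, with $\|f_i\|^2\le P_i$. It is at most the full-cooperation value
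$$C_{\rm co}=\max\{F(K):K\succeq0,\ K_{ii}\le P_i\}.$$

**Proposition 1.** Every achievable $\kappa$ satisfies $\mathcal H_{12}\le\kappa C_W$. Under (U) it also satisfies $\mathcal H_i\le\kappa C_i$ for $i=1,2$.

*Proof:* Let $K_t=\mathbb E\operatorname{Cov}(\mathbf X_t|W^m)$ and $K=\frac1n\sum_tK_t$. The vector $\mathbf H_t$ is independent of the sources, the side information, the past and $\mathbf X_t$. Fano's inequality, the Gaussian entropy bound and concavity give
$$m\mathcal H_{12}-o(m)\le\sum_t\big[h(Y_t|W^m,\mathbf H_t)-h(Z_t)\big]\le\sum_tF(K_t)\le nF(K).$$
Take $n$ independent copies of the source block. Let $f_i=n^{-1/2}\sum_t(X_{i,t}-\mathbb EX_{i,t})$, with the $t$-th term evaluated on the $t$-th copy. This feature has $\|f_i\|^2\le P_i$, and its $\Gamma$ has the same upper-left block as $K$. Also $K_{33}\le P_3$, so $F(K)\le C_W$.

For $\mathcal H_1$, repeat the argument with additional conditioning on $S_2^m$. The second row and column of $K$ then vanish. Under (U), reversing the signs of $K_{13}$ and $K_{23}$ preserves $F$. By concavity, setting them to zero cannot decrease $F$. Hence $F(K)\le C_1$. The bound on $\mathcal H_2$ is symmetric. ∎

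For independent messages the same proof has $K_{12}=0$. The sum capacity is therefore at most
$$C_{\rm ind}=\max\{F(K):K\succeq0,\ K_{ii}\le P_i,\ K_{12}=0\},\tag{5}$$
and under (U) the capacity region lies in $\{R_T\le C_T\}$.

### D. Proof of Thm. 1

All pairwise error probabilities are bounded by one lemma.

**Lemma 1.** Let $(V_t,V_t')$, $t\le n$, be independent pairs of jointly circularly symmetric Gaussian variables, independent of the noise. Put $U_t=V_t+Z_t$, $\omega_t=\mathbb E|U_t|^2$ and $\varrho_t=\mathbb E[V_t'\overline{V_t}]/\omega_t$, and assume $\varrho_t\ne1$. For every $\Delta\in\mathbb C^n$ and all $\alpha,\beta$,
$$\Pr\Big\{\|U+\Delta-V'\|^2\le n\alpha,\ \sum_t\frac{|U_t|^2}{\omega_t}\ge n\beta\Big\}\le e^{n(\alpha-\beta)}\prod_t\frac1{\omega_t|1-\varrho_t|^2}.$$

*Proof:* Let $\phi_\omega$ be the density of $\mathcal{CN}(0,\omega)$. The indicator of the event is at most
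$$e^{n(\alpha-\beta)}\prod_t\frac{\phi_1(U_t+\Delta_t-V_t')}{\omega_t\,\phi_{\omega_t}(U_t)}.$$
Given $U_t=u$, the variable $V_t'$ is Gaussian with mean $\varrho_tu$ and a variance $\nu_t$ that does not depend on $u$. The $t$-th factor therefore has expectation
$$\frac1{\omega_t}\int_{\mathbb C}\phi_{1+\nu_t}\big((1-\varrho_t)u+\Delta_t\big)\,du=\frac1{\omega_t|1-\varrho_t|^2}.\qquad∎$$

*1) Code construction.* The rate conditions are strict, so after a slight rescaling we may assume that the power inequalities are strict too. We send $B$ source blocks $\mathbf s_1,\dots,\mathbf s_B$ of length $m$ in $B+1$ channel blocks of length $n=\lceil\kappa m\rceil$. We let $m\to\infty$ and then $B\to\infty$.

Each sequence $\mathbf s_{i,b}$ has a label $u_{i,b}$. In case (a) the label is the sequence itself. In case (b) it is a uniformly random bin index among $\lceil e^{mR_i}\rceil$ values. The labels $u_{i,0}$ and $u_{i,B+1}$ are fixed.

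For each channel block, draw independent i.i.d. $\mathcal{CN}(0,1)$ codewords $N_i(u_i,u_i')$ and $M_i(u_i)$ for $i=1,2$, and $N_3(u_1,u_2)$. Also draw independent $\mathcal{CN}(0,1)$ coefficients $g_{t,J}$, for $t\le n$ and $J\in\{1,\dots,m\}^k$, and define
$$\Phi_t(\mathbf s)=m^{-k/2}\sum_Jg_{t,J}\,\mathbf f(\mathbf s_J).$$
Here $\mathbf s_J$ is the $k$-tuple of samples at the positions $J$, with repetitions allowed.

*2) Encoding.* In block $b$ the input vector is
$$\mathbf X=\Phi(\mathbf s_{b-1})+\sum_{i=1}^2\Big[\sqrt{Q_i}\,\mathbf e_iN_i(u_{i,b},u_{i,b-1})+\mathbf v_iM_i(u_{i,b-1})\Big]+\sqrt{Q_3}\,\mathbf e_3N_3(u_{1,b-1},u_{2,b-1}),\tag{6}$$
with $\Phi$ omitted for $b=1$. Each transmitter needs only its own source, and the relay needs only the previous labels. A terminal whose block energy would exceed $nP_i$ sends zero instead. This has vanishing probability.

*3) Decoding and error probability.* The relay decodes forward and the destination backward. By the union bound, each step may be analyzed with the earlier decisions replaced by the true values.

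We use strong typicality with a tolerance that tends to zero slowly, and fix a small $\delta>0$. Lemma 1 is applied conditionally on the sources, labels and fading, with $\beta=1-\delta$. In every application, $U$ and $\omega$ depend on the competing candidate only through the set $T$ of its wrong labels. Hence, outside one event of vanishing probability, we have $\sum_t|U_t|^2/\omega_t\ge n\beta$, and $\frac1n\sum_t\log\omega_t$ is within $\delta$ of its limit, simultaneously for all candidates.

*Decoding at the relay.* The relay first subtracts the terms $M_i$. In case (a) it also subtracts $\Phi$, and looks for a source pair that is typical with its side information and leaves residual energy at most $n(1+\delta)$. In case (b) it looks for a pair of labels that leaves residual energy at most $n(1+\lambda+\delta)$. The true candidate passes with probability tending to one.

For a candidate whose wrong labels are those in $T$, let $V$ and $V'$ be the received contributions of the true and candidate $N_i$, $i\in T$. They are independent, so $\varrho_t=0$. The uncancelled polynomial, if any, is an independent offset $\Delta$. By Lemma 1 the candidate passes with probability at most $e^{-n(C_T^r(Q)-3\delta)}$ in case (a), and $e^{-n(C_T^r(Q)-\lambda-3\delta)}$ in case (b). There are at most $e^{m(\mathcal H_T^r+o(1))}$ and $e^{m(R_T+o(1))}$ such candidates, respectively. The relay's error probability therefore vanishes.

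*Decoding at the destination.* Knowing the labels of $\mathbf s_b$, the destination decodes $\mathbf s=\mathbf s_{b-1}$ from block $b$. It looks for the unique $\mathbf s'$ that is typical with its side information $\mathbf w$ and for which (6) leaves residual energy at most $n(1+\delta)$. The true sequence passes with probability tending to one. Let $T$ be the set of labels in which $\mathbf s'\neq\mathbf s$ differs from $\mathbf s$.

An empty $T$ is possible only in case (b). Since $R_{T'}>\mathcal H_{T'}$ for all $T'$, the expected number of such typical candidates vanishes.

If $T=\{1\}$, let $V$ and $V'$ be the received contributions of $(N_1,M_1,N_3)$ for $\mathbf s$ and $\mathbf s'$. These are independent of each other and of the offset $\Delta_t=\mathbf H_t(\Phi_t(\mathbf s)-\Phi_t(\mathbf s'))$. Lemma 1 gives the bound $e^{-n(F(\Sigma_1)-3\delta)}$. In case (a) there are at most $e^{m(\mathcal H_1+o(1))}$ candidates. In case (b) their expected number is at most
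$$e^{m(\mathcal H_1+o(1))}+e^{m(\mathcal H_{12}-R_2+o(1))}\le e^{mR_1}.$$
These errors therefore have vanishing probability. The case $T=\{2\}$ is symmetric.

Finally, let $T=\{1,2\}$, and let $\pi$ be the joint type of $(\mathbf s,\mathbf s',\mathbf w)$. Define $V$ and $V'$ as the noiseless outputs for $\mathbf s$ and $\mathbf s'$, with $\tilde{\mathbf f}$ in place of $\mathbf f$ in $\Phi$. This replacement subtracts the same quantity from both, so the residual is still $V+Z-V'$. Averaging over $J$ is exactly expectation under $\pi^{\otimes k}$. With $\sigma_t^2=1+\mathbf H_t\Sigma_{12}\mathbf H_t^\dagger$, we obtain
$$\omega_t=\sigma_t^2+\gamma_t,\qquad \xi_t:=\big|\mathbb E[V_t'\overline{V_t}]\big|=\big|\mathbf H_tD(\pi)\mathbf H_t^\dagger\big|\le\tfrac12(\gamma_t+\gamma_t'),$$
where $\gamma_t$ and $\gamma_t'$ are the variances of the two polynomial terms.

Note that $\sigma_t^2\ge Q_1|H_{11,t}|^2+Q_2|H_{21,t}|^2$. It follows that $\xi_t\le2d(\pi)\sigma_t^2$. By typicality it also follows that $\gamma_t$ and $\gamma_t'$ both equal $\mathbf H_t\Gamma\mathbf H_t^\dagger+o(1)\sigma_t^2$, uniformly in the fading and in the candidate. Thus $\omega_t-\xi_t\ge(1-o(1))\sigma_t^2$, and
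$$\frac1{|1-\varrho_t|^2}\le\Big(1+\frac{\xi_t}{\omega_t-\xi_t}\Big)^2\le e^{4d(\pi)+o(1)}.$$
By Lemma 1 the candidate passes with probability at most
$$\exp\big\{-n\big[F(\Sigma_{12}+\Gamma)-4d(\pi)-3\delta-o(1)\big]\big\}.$$

The number of candidates of type $\pi$ is at most $\exp\{m[\mathcal H_{12}-I_\pi(S;S'|W)+o(1)]\}$, and there are polynomially many types. By continuity and compactness in $\pi$, the total probability is at most
$$\exp\big\{m\big[\mathcal H_{12}+\Lambda-\kappa F(\Sigma_{12}+\Gamma)+3\kappa\delta+o(1)\big]\big\}.$$
This vanishes for small $\delta$ by (1). Some deterministic code performs at least as well as the ensemble average. ∎

## IV. Optimality of Separation for Partially Coherent MARCs and MABRCs

Call a split *stationary* if $(\Sigma_{12})_{ii}=P_i$ for all $i$ and $G=G(\Sigma_{12})$ satisfies $G_{13}=G_{23}=0$. Its *coherence* is
$$\mu=\frac{|G_{12}|}{\sqrt{G_{11}G_{22}}}\in[0,1].$$
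Under (U) the plain split is stationary, and $\mu$ refers to this split unless stated otherwise. For phase and Rayleigh fading $\mu=0$. For the non-fading Gaussian MAC $\mu=1$.

Let $\rho$ be the least constant such that
$$|\Gamma_{12}|\le\rho\,\|\hat f_1\|\,\|\hat f_2\|$$
for all features of all lengths. We set $\rho=\infty$ if there is no such constant, and $0\cdot\infty=0$.

**Theorem 2.** Consider a fading Gaussian MARC satisfying (U) and (R), or any Gaussian MAC in the model of Section II. Then
$$\kappa_{\rm sep}=\max_T\mathcal H_T/C_T.$$
Separation is optimal if and only if this maximum is attained at $T=1$ or $T=2$, or
$$\mu\rho\le1.$$

*Proof:* See Subsections IV-A and IV-B.

The constant $\rho$ is determined by two single-letter matrices. Let $\tau\in[0,\infty]$ be the least constant such that
$$|\mathbb Ef_1\overline{f_2}|\le\tau\,\|\hat f_1\|\,\|\hat f_2\|$$
for all features of length *one*. Choose real zero-mean functions $x_\alpha(S_1)$ whose conditional means $\hat x_\alpha$ form an orthonormal basis of the space of all such $\hat f_1$. Choose $y_\beta(S_2)$ in the same way, and put
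$$\mathsf A_{\alpha\beta}=\mathbb E[x_\alpha y_\beta],\qquad \mathsf B_{\alpha\beta}=\mathbb E[\hat x_\alpha\hat y_\beta].$$
An empty matrix has norm zero.

**Proposition 2.** If $\tau>1$, then $\rho=\infty$. If $\tau\le1$, then $\|\mathsf A\|=\tau$, $\|\mathsf B\|\le1$, and
$$\rho=\sup_{k\ge1}\big\|\mathsf A^{\otimes k}-\mathsf B^{\otimes k}\big\|\le2.\tag{7}$$

*Proof:* If $\tau>1$, take a feature of length one with $|\mathbb Ef_1\overline{f_2}|>\|\hat f_1\|\|\hat f_2\|$. Its $k$-fold product has
$$|\Gamma_{12}|\ge|\mathbb Ef_1\overline{f_2}|^k-(\|\hat f_1\|\|\hat f_2\|)^k,$$
so no finite $\rho$ works.

Now let $\tau\le1$. Complete $\{1,x_\alpha\}$ to a basis of the functions of $S_1$ by adding functions whose conditional mean is zero. Since $\tau$ is finite, the added functions are orthogonal to every function of $S_2$. Do the same for $S_2$. This shows that $\|\mathsf A\|=\tau$, while $\|\mathsf B\|\le1$ by the Cauchy-Schwarz inequality.

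Expand a feature of length $k$ in the product bases. A product containing an added function contributes neither to $\Gamma_{12}$ nor to $\hat f_i$. The other products have orthonormal conditional means. On these products, $\Gamma_{12}$ is the form with matrix $(1\oplus\mathsf A)^{\otimes k}-(1\oplus\mathsf B)^{\otimes k}$. This is a direct sum of copies of $\mathsf A^{\otimes j}-\mathsf B^{\otimes j}$ for $0\le j\le k$, which proves (7). ∎

*Remark 1.* For $0<\mu\le1/2$, the condition $\mu\rho\le1$ reduces to the single-letter condition $\tau\le1$. If $\mu<1$ and $\tau<1$, only finitely many terms of (7) need checking, since the $k$-th term is at most $1+\tau^k$.

*Remark 2.* The fading models of [1] have $\mu=0$. The two source classes of [7] have $\mathsf A=\mathsf B$ and $\mathsf A=0$, respectively, so $\rho\le1$. Both kinds of hypothesis are thus special cases of $\mu\rho\le1$.

*Example 1.* Let $W$ equal $S$ with probability $\eta\in(0,1)$ and be erased otherwise, independently of $S$. Let $r$ be the maximal correlation of the sources, that is, the largest correlation coefficient between a real function of $S_1$ and one of $S_2$. Then $\tau=r/\eta$ and $\mathsf B=\eta\mathsf A$, so
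$$\rho=\sup_{k\ge1}\,(r/\eta)^k(1-\eta^k).$$
This is at most $1$ for $\eta\ge r$, and infinite for $\eta<r$. Hence, in the setting of Thm. 2, if $\mu>0$ and the maximum is attained only at $T=12$, separation is optimal exactly when $\eta\ge r$. For $r<1$, the feature length needed to beat separation grows without bound as $\eta$ increases to $r$.

*Example 2.* Let $S_1,S_2$ be uniform on $\{\pm1\}$ with correlation $r\in[0,1)$, and let $W=S_1-S_2$. Then $\mathcal H_1=\mathcal H_2=0$, $\mathsf A=2r/(1-r)$ and $\mathsf B=-1$. For $r\le1/3$, Thm. 2 shows that separation is optimal exactly when $\mu\le(1-r)/(1+r)$. For $r>1/3$ it is optimal only when $\mu=0$.

### A. Achievability Proof of Thm. 2

For a stationary split, the first-order effect of moving power into a feature is
$$g(\mathbf f)=\operatorname{tr}(G\Gamma)-\sum_{i=1}^2G_{ii}\|f_i\|^2=2\operatorname{Re}(G_{21}\Gamma_{12})-\sum_{i=1}^2G_{ii}\|\hat f_i\|^2.\tag{8}$$

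**Lemma 2.** Fix a stationary split and put $\kappa_0=\mathcal H_{12}/F(\Sigma_{12})$. Suppose that $\mu\rho>1$, and that (a) or (b) holds at $\kappa_0$ with $\mathbf f=0$. Then some $\kappa<\kappa_0$ is achievable. In case (a) this also holds for the MABRC.

*Proof:* Some feature has $\mu|\Gamma_{12}|>\|\hat f_1\|\|\hat f_2\|$. Rotate $f_1$ so that $G_{21}\Gamma_{12}>0$, and scale $f_1,f_2$ by positive factors. Then (8) is a quadratic form in these factors, with a positive cross term and a positive discriminant. We can therefore arrange that $g(\mathbf f)>0$.

Apply Thm. 1 with the feature $\sqrt\epsilon\,\mathbf f$, and with $Q_i$ reduced by $\epsilon\|f_i\|^2$ for $i=1,2$. At $\kappa_0$, the right-hand side of (1) is
$$\mathcal H_{12}+\epsilon\kappa_0g(\mathbf f)+o(\epsilon).$$
By (4), $\Lambda=O(\epsilon^2)$, and clearly $\lambda=O(\epsilon)$. For small $\epsilon$, all rate conditions of Thm. 1 hold strictly at $\kappa_0$. They then hold at a smaller $\kappa$ as well. ∎

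By (R), (2) and the observation following (5), the capacity region is $\{R_T\le C_T\}$. Since $\mathcal H_1+\mathcal H_2\le\mathcal H_{12}$ and $C_{12}\le C_1+C_2$, its multiple by $\kappa$ meets the Slepian-Wolf region exactly when $\mathcal H_T\le\kappa C_T$ for all $T$. This gives the formula for $\kappa_{\rm sep}$.

Suppose now that $\mu\rho>1$ and that the maximum is attained only at $T=12$, so that $\kappa_{\rm sep}=\kappa_0$ for the plain split. Because $\mu>0$, the product $H_{11}H_{21}$ is nonzero with positive probability. Hence $C_{12}<C_1+C_2$.

As each $R_i$ ranges over $(\mathcal H_i,\kappa_0C_i)$, the sum $R_{12}$ therefore takes all values slightly above $\mathcal H_{12}=\kappa_0C_{12}$. By (R), such a choice satisfies (b) with $\mathbf f=0$. Lemma 2 gives $\kappa^*<\kappa_{\rm sep}$.

### B. Converse Proof of Thm. 2

**Lemma 3.** If a stationary split has $\mu\rho\le1$, then $C_W\le F(\Sigma_{12})$.

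*Proof:* By the definition of $\rho$ and the arithmetic-geometric mean inequality, $g(\mathbf f)\le0$ for every feature. Let $K$ and $\mathbf f$ be as in the definition of $C_W$. Concavity gives
$$F(K)\le F(\Sigma_{12})+\operatorname{tr}\big(G(K-\Sigma_{12})\big)\le F(\Sigma_{12})+g(\mathbf f).$$
The second inequality uses $G_{13}=G_{23}=0$, $K_{33}\le P_3$ and $\|f_i\|^2\le P_i$. ∎

Proposition 1 always gives $\kappa^*\ge\mathcal H_i/C_i$ under (U). If $\mu\rho\le1$, then Lemma 3 for the plain split also gives $\kappa^*\ge\mathcal H_{12}/C_{12}$. This completes the proof of Thm. 2. ∎

### C. Fading MABRCs

Assume that neither $H_{13}$ nor $H_{23}$ vanishes almost surely. Define $\mu^r$ and $\rho^r$ as above, with $(H_{13},H_{23},0)$ in place of $\mathbf H$ and $W_3$ in place of $W$. Operational separation with independent Gaussian inputs achieves
$$\kappa_{\rm op}=\max_T\max\{\mathcal H_T/C_T,\ \mathcal H_T^r/C_T^r\}.$$

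**Theorem 3.** Consider such a MABRC, satisfying (U).

1. If a term with $T=1$ or $T=2$ attains the maximum, then $\kappa_{\rm op}$ is optimal.
2. If only $\mathcal H_{12}/C_{12}$ attains it, then $\kappa_{\rm op}$ is optimal if and only if $\mu\rho\le1$.
3. If only $\mathcal H^r_{12}/C^r_{12}$ attains it, then $\kappa_{\rm op}$ is optimal if and only if $\mu^r\rho^r\le1$.

*Proof:* The relay must recover the sources, so Proposition 1 and Lemma 3 also apply to the MAC that it observes. This proves every assertion of optimality. Suboptimality in part 2 follows from case (a) of Lemma 2.

For part 3, send $\Phi(\mathbf s_b)$ instead of $\Phi(\mathbf s_{b-1})$ in (6), omitting it in the last block, and use the labels of case (a). The destination knows $\mathbf s_b$ when it processes block $b$, and subtracts this term. It needs only $\mathcal H_T<\kappa F(\Sigma_T)$ for all $T$. The relay now faces the decoding problem analyzed for the destination in Subsection III-D, with its own coefficients and side information. The perturbation of Lemma 2 relaxes its sum constraint, and the other five constraints remain strict. ∎

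## V. Optimal Source-Channel Rates Beyond Separation

In Thm. 4 and in part 2 of Thm. 5, the destination has no side information and the sources are dependent. Their maximal correlation $r$ is then positive. Fix real functions $a_1(S_1)$ and $a_2(S_2)$, of zero mean and unit variance, with $\mathbb Ea_1a_2=r$. Put
$$A=\max_i\|a_i\|_\infty,\qquad \kappa_{\rm co}=H(S_1,S_2)/C_{\rm co}.$$
For $|z|\le1$, let $K_z$ be the Hermitian matrix with diagonal $(P_1,P_2,P_3)$, with $(K_z)_{12}=z\sqrt{P_1P_2}$, and with $(K_z)_{13}=(K_z)_{23}=0$.

**Theorem 4.** Let (U) hold, let $W$ be constant, and let the sources be dependent. Let $z$ maximize $F(K_z)$ and put $c=|z|/r^2$. Suppose that
$$c\,(1+8A^4\kappa_{\rm co})<1,\tag{9}$$
and that (a) holds at $\kappa_{\rm co}$ for the split $Q=((1-c)P_1,(1-c)P_2,P_3)$, $\mathbf v_1=\mathbf v_2=0$. Then the optimal source-channel rate of both the MARC and the MABRC is $\kappa_{\rm co}$.

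The next theorem dispenses with (U) and allows all five coefficients to be perturbed. Distances between fading laws are measured in the quadratic Wasserstein metric. For instance, Rician fading with small line-of-sight components is close to Rayleigh fading.

**Theorem 5.** Fix the sources, the side information and the powers. Consider a phase fading or Rayleigh fading MARC with independent uniform phases and nonzero attenuations, as in [1]. Suppose that it satisfies (R) and $\mathcal H_{12}/C_{12}>\max_{i=1,2}\mathcal H_i/C_i$. Then the following hold for every fading law in some neighborhood of its law.

1. We have $\kappa_{\rm sep}=\mathcal H_{12}/C_{\rm ind}$. If $K^\circ$ attains (5), then separation is optimal if and only if $G_{12}(K^\circ)=0$ or $\tau\le1$.
2. If $W$ is constant and the sources are dependent, then $\kappa^*=\kappa_{\rm co}$.

**Theorem 6.** Let (U) hold, and let $P_i=p_iP$ with fixed $p_i>0$. Suppose that $H_{11}H_{21}\ne0$ almost surely and that neither source is a function of $W$. Unless the channel is a MAC, suppose also that $H_{13}H_{23}\ne0$ almost surely and $\mathcal H^r_{12}<\mathcal H_{12}$. Then
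$$\mathcal H_{12}/\kappa^*=C_W-o(1)\qquad\text{as }P\to\infty.$$

*Proofs:* See Subsections V-A to V-C.

*Example 3.* Let the sources be uniform on $\{\pm1\}$ with correlation $r\in(0,1)$, and let $W$ be constant. Let $P_i=P$ and $|H_{11}|=|H_{21}|=|H_{31}|=1$, where $H_{31}$ has an independent uniform phase. Suppose that the phase difference $\Theta$ between $H_{11}$ and $H_{21}$ has density
$$q(\theta)=\frac{1+2\zeta\cos\theta}{2\pi},\qquad 0<\zeta<r^2/3.$$
Then
$$F(K_z)=\log(1+3P)+\mathbb E\log\Big(1+\frac{2P|z|}{1+3P}\cos(\Theta+\arg z)\Big).$$
By Gibbs' inequality, the last term is at most the relative entropy $D_q$ of $q$ with respect to the uniform law. Equality holds at $z=\zeta(1+3P)/P$.

If $|H_{13}|=|H_{23}|$ is a sufficiently large constant, Thms. 2 and 4 apply for all large $P$. They give the exact values
$$\kappa^*=\frac{H(S_1,S_2)}{\log(1+3P)+D_q}<\frac{H(S_1,S_2)}{\log(1+3P)}=\kappa_{\rm sep}.$$

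### A. Proof of Thm. 4

Proposition 1 gives $\kappa^*\ge\kappa_{\rm co}$. For achievability we use the quadratic feature
$$f_i=\chi_i\sqrt{cP_i}\;a_i(S_{i,1})\,a_i(S_{i,2}),\qquad i=1,2,\tag{10}$$
where $|\chi_i|=1$ and $\chi_1\overline{\chi_2}\,|z|=z$. It has $\Gamma_{ii}=\|f_i\|^2=cP_i$ and $\Gamma_{12}=z\sqrt{P_1P_2}$.

For this feature $D(\pi)$ vanishes to *second* order at $\pi_0$. Indeed, $\mathbb E_{\pi_0}[a_i(S_i)a_j(S_j')]=0$, so (3) gives
$$|D_{ij}(\pi)|=c\sqrt{P_iP_j}\,\big(\mathbb E_\pi[a_i(S_i)a_j(S_j')]\big)^2\le2cA^4\sqrt{P_iP_j}\;I_\pi(S;S').$$
Consequently,
$$\Lambda=0\qquad\text{whenever}\qquad 8\kappa cA^4\max_{i\le2}(P_i/Q_i)\le1.\tag{11}$$

For the stated split, $\Sigma_{12}+\Gamma=K_z$. Under (U) we have $F(K_z)=C_{\rm co}$, since deleting $K_{13},K_{23}$ and raising the diagonal cannot decrease $F$. For $\kappa$ slightly above $\kappa_{\rm co}$, (9) and (11) give $\Lambda=0$. Hence (1) and (a) hold, and Thm. 1 applies. ∎

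### B. Proof of Thm. 5

The quantities $F$, $G$ and $C_T^r(Q)$ are jointly continuous in the fading law and in their arguments, because their integrands are continuous and grow at most quadratically.

Let $K_0=\operatorname{diag}(P_1,P_2,P_3)$. For the unperturbed law, $G(K_0)$ is diagonal with positive diagonal entries. The bound
$$F(K)\le F(K_0)+\operatorname{tr}\big(G(K_0)(K-K_0)\big)$$
shows that $K_0$ attains $C_{\rm co}$, and that every maximizer $K$ has $K_{ii}=P_i$. Equality in this bound forces $\mathbf H(K-K_0)\mathbf H^\dagger=0$ almost surely. The phases are independent and uniform, so $K=K_0$.

By compactness, as the perturbation vanishes, every maximizer $K$ for $C_{\rm ind}$ or $C_{\rm co}$ tends to $K_0$. For small perturbations such a $K$ is positive definite, and $K_{ii}=P_i$ because $G_{ii}>0$.

Given such a $K$ and a feature, choose $\mathbf v_i\in\operatorname{span}(\mathbf e_i,\mathbf e_3)$ with both entries of modulus $|K_{i3}|^{1/2}$ and with $(\mathbf v_i\mathbf v_i^\dagger)_{i3}=K_{i3}$. Set
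$$Q_i=P_i-|K_{i3}|-\|f_i\|^2\quad(i=1,2),\qquad Q_3=P_3-|K_{13}|-|K_{23}|.$$
If the feature tends to zero with the perturbation, this split tends to the plain split and $\lambda\to0$.

The unperturbed law has $C_{12}<C_1+C_2$. As in Subsection IV-A, there are $R_1,R_2$ that satisfy (b) for this law, with the plain split, $\mathbf f=0$ and $\kappa=\mathcal H_{12}/C_{12}$. These inequalities are strict. Hence (b) continues to hold for small perturbations and all nearby $\kappa$.

*Part 1.* Take $K=K^\circ$ and $\mathbf f=0$, so that $\Sigma_{12}=K^\circ$. The entries $K_{13},K_{23}$ can be varied freely near this positive definite maximizer. Thus $G_{13}=G_{23}=0$, and the split is stationary.

Decrease $R_1,R_2$ until $R_{12}=\mathcal H_{12}$, keeping $R_i\ge\mathcal H_i$. Then (2) gives $\kappa_{\rm sep}\le\mathcal H_{12}/C_{\rm ind}$, and (5) gives equality. By Lemmas 2 and 3, separation is optimal exactly when $\mu\rho\le1$ for this split. For small perturbations $\mu\le1/2$. By Proposition 2, the condition is then equivalent to $\mu=0$ or $\tau\le1$.

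*Part 2.* Let $K$ attain $C_{\rm co}$. Use the feature (10) with $z=K_{12}/\sqrt{P_1P_2}$ and $c=|z|/r^2$. Then $\Sigma_{12}+\Gamma=K$, and $c\to0$ with the perturbation. By (11), $\Lambda=0$ for $\kappa$ near $\kappa_{\rm co}$. Case (b) of Thm. 1 achieves every $\kappa$ slightly above $\kappa_{\rm co}$, and Proposition 1 is the converse. ∎

### C. Proof of Thm. 6

Proposition 1 gives $\mathcal H_{12}/\kappa^*\le C_W$. Under (U), $C_W$ is the supremum of $F(P\Gamma+P_3\mathbf e_3\mathbf e_3^\dagger)$ over features with $\|f_i\|^2\le p_i$.

Fix $\epsilon>0$. These matrices $\Gamma$ form a bounded set. Hence there are finitely many such features $\mathbf f^{(l)}$, not depending on $P$, for which every $\Gamma$ satisfies
$$\Gamma\preceq\Gamma^{(l)}+\epsilon\operatorname{diag}(p_1,p_2,0)\quad\text{for some }l.$$
Use the feature $\sqrt{P/(1+\epsilon)}\,\mathbf f^{(l)}$, with $Q_i=\epsilon P_i/(1+\epsilon)$ for $i=1,2$, with $Q_3=P_3$, and with $\mathbf v_1=\mathbf v_2=0$. For the best $l$, the value of $F$ in (1) is at least $C_W-\log(1+\epsilon)\ge C_W-\epsilon$.

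By Jensen's inequality and Fatou's lemma, each of $C_W$, $F(\Sigma_i)$ and, when needed, $C_T^r(Q)$ equals $(1+o(1))\log P$. For $C_W$ this uses a feature with $\Gamma_{11}>0$ and $f_2=0$, which exists because $S_1$ is not a function of $W$.

Put $\kappa=\mathcal H_{12}/(C_W-2\epsilon)$, which tends to zero. The right-hand side of (1) is at least $\mathcal H_{12}+\kappa\epsilon$. The constant $L$ in (4) is bounded independently of $P$, so $\Lambda=O(\kappa^2)$ and (1) holds for large $P$. The right-hand sides in (a) tend to $\mathcal H_{12}$, which exceeds $\mathcal H_1$, $\mathcal H_2$ and, when a relay is present, every $\mathcal H_T^r$. Thus $\kappa$ is achievable for large $P$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## References

[1] Y. Murin, R. Dabora and D. Gündüz, "Source-channel coding for the multiple-access relay channel," arXiv:1206.6918.

[2] Y. Murin, R. Dabora and D. Gündüz, "Source-channel coding theorems for the multiple-access relay channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1106.3713.

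[3] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[5] G. Dueck, "A note on the multiple access channel with correlated sources," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[6] Y. Murin, R. Dabora and D. Gündüz, "On joint source-channel coding for correlated sources over multiple-access relay channels," arXiv:1407.7103.

[7] D. Gündüz, E. Erkip, A. Goldsmith and H. V. Poor, "Source and channel coding for correlated sources over multiuser channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009; arXiv:0807.2666.

[8] B. Güler, D. Gündüz and A. Yener, "Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results," arXiv:1612.05225.

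[9] F. Abi Abdallah, R. Knopp and G. Caire, "Transmission of correlated sources over Gaussian multiple-access channels with phase shifts," in *Proc. Allerton Conf.*, 2008.

[10] H. Ebrahimzadeh Saffar, E. Haj Mirza Alian and P. Mitran, "Separation theorems for phase-incoherent multiple-user channels," arXiv:1110.3062.

[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[12] W. Kang and S. Ulukus, "A new data processing inequality and its applications in distributed source and channel coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, vol. 339, 1989.

[15] Y. V. Fyodorov, "A spin glass model for reconstruction in nonlinearly encrypted signals corrupted by noise," *J. Stat. Phys.*, vol. 175, 2019.

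[16] A. Bereyhi, B. Loureiro, F. Krzakala, R. R. Müller and H. Schulz-Baldes, "Bayesian inference with nonlinear generative models: Comments on secure learning," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[17] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[18] E. Tuncel, "Slepian-Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
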